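\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\com}{\mathbf{x}^\bullet}
\newcommand{\xnf}{\mathbf{x}_{\mathrm{nf}}}
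\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{The exact worst-case error of synchronized stochastic gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much noise synchronization is guaranteed to remove from a distributed stochastic gradient algorithm. For $p$ continuous-time agents coupled to their spatial mean with gain $k$, we find in closed form the worst-case long-run error of that mean over all $\lambda$-strongly convex, $L$-smooth objectives and all state-dependent noises of a given strength. The formula is exact for every value of the parameters. We obtain a second exact formula for isotropic noise, and it has a threshold: imperfect synchronization costs nothing in the worst case if and only if $k\geq (p-1)L-p\lambda$. For state-dependent noise no finite gain has this property. The upper bound extends to Elastic Averaging SGD and to arbitrary symmetric networks. Under the third-derivative hypothesis of Boffi and Slotine, we strengthen their bound and show that the result is optimal up to a universal constant.
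\end{abstract}

\section{Introduction}
\label{sec:intro}
A common way to parallelize stochastic gradient descent (SGD) is to run $p$ copies on the same objective and attract them to a shared signal. In Elastic Averaging SGD (EASGD) the signal is a filtered average of the agents \cite{easgd}. In quorum SGD (QSGD) it is their spatial mean $\com$ \cite{bs}. Perfectly synchronized agents behave like one agent with a $p$ times larger batch, an instance of the principle that synchronization protects nonlinear systems from noise \cite{tsp}. At a finite coupling gain $k$ the agents evaluate the gradient at different points, and part of this benefit may be lost.

Boffi and Slotine \cite{bs} studied this loss in continuous time. Their Thm.~3.2 states, under an assumed robustness property, that $\com$ follows the noise-free gradient flow as $k,p\to\infty$. Its quantitative form is their Thm.~5.1. For a $\lambda$-strongly convex objective on $\R^n$ with minimizer $\bx^*$, third-derivative bound $Q$, and noise strength $\sigma^2$,
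\begin{equation}
\limsup_{t\to\infty}\E\nm{\com-\bx^*}\leq \frac{\sqrt n\,Q\,(p-1)\sigma^2}{4p\lambda(\lambda+k)}+\frac{\sigma}{\sqrt{2p\lambda}}.
\label{eqn:bs}
\end{equation}
The closest result for $L$-smooth objectives is due to Pu and Garcia \cite[Thm.~2]{pg}. Specialized to QSGD, it states that for isotropic noise
\begin{equation}
\limsup_{t\to\infty}\E\nm{\com-\bx^*}^2\leq \frac{\sigma^2}{2p\lambda}\left(1+\frac{(p-1)(L-\lambda)}{k}\right).
\label{eqn:pg}
\end{equation}

Later work has kept this form of an averaged noise term plus a disagreement term. Examples are interacting mirror descent \cite{bkpp} and discrete-time decentralized SGD \cite{kol}, where the most recent bounds involve the whole spectrum of the network \cite{tks}. First-order expansions in the step size are derived in \cite{vmd}. Some bounds are known to be attained by quadratics \cite{fallah}, but on a shared quadratic the coupling drops out of the drift of $\com$, so such examples cannot measure the cost of disagreement. Lower bounds of the right order are known for local SGD \cite{gym}, and exact worst cases have been obtained for single-agent SGD \cite{gs}. To our knowledge the worst case for the mean of coupled agents has not been identified.

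We identify it here. Let
\begin{equation}
\Delta=\left(\sqrt{L+k}-\sqrt{\lambda+k}\right)^2,\qquad\text{and let $a\in(0,\lambda)$ solve}\quad (\lambda-a)(L-a)=(p-1)\Delta\,a .
\label{eqn:a}
\end{equation}
Our main result, Thm.~\ref{thm:main}, is that the supremum of the long-run average of $\E\nm{\com-\bx^*}^2$ over all dimensions, objectives, and state-dependent noises equals
\begin{equation}
\frac{\sigma^2}{2pa}.
\label{eqn:exact}
\end{equation}
For the isotropic noise of (\ref{eqn:pg}), Thm.~\ref{thm:iso} shows that the supremum equals
\begin{equation}
\frac{\sigma^2}{2p\lambda}\left(1+\frac1L\left(\sqrt{(p-1)(L+k)}-\sqrt{p(\lambda+k)}\right)_+^2\right),
\label{eqn:iso}
\end{equation}
where $(\cdot)_+$ is the positive part. The disagreement term in (\ref{eqn:pg}) can therefore be deleted once $k\geq(p-1)L-p\lambda$, and for no smaller gain. Neither formula involves third derivatives or the dimension. Under the hypotheses of (\ref{eqn:bs}), where $L$ may be infinite, Thm.~\ref{thm:third} gives a bound in a stronger norm that is strictly smaller for $p\geq3$, with a lower bound that matches up to a universal constant.

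The upper bounds combine energy balances with the sector inequality for gradients, a method taken from the control-theoretic analysis of optimization algorithms \cite{lrp,mrj,vsl}. Most of the work lies in showing that nothing is lost. We build objectives from prescribed points and gradients, in the spirit of smooth convex interpolation \cite{thg}. The idea that a quadratic-constraint analysis can become exact in high dimension appears in \cite{ks} for deterministic stability. The added difficulty here is that one objective and one noise coefficient, shared by all agents, must be extremal along most sample paths at once.

Sec.~\ref{sec:prelim} sets up the model and two tools. Sec.~\ref{sec:sync} relates synchronization to the error of the mean, and gives a tracking bound that does not need convexity. Sec.~\ref{sec:hard} constructs the hard examples. Sec.~\ref{sec:conv} proves the convergence theorems and their extensions, and Sec.~\ref{sec:conc} lists what remains open. The appendix shows how to realize history-dependent noise as state-dependent noise.

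\section{Mathematical preliminaries}
\label{sec:prelim}
We write $\nm{\cdot}$ for the Euclidean norm and $\nm{\cdot}_F$ for the Frobenius norm. A bullet denotes an average over agents, $\by^\bullet=\frac1p\sum_i\by^i$, and $\bJ$ is the $p\times p$ matrix with all entries $1/p$. Throughout, $p\geq2$ and $k>0$.

\subsection{Convex optimization}
\begin{definition}{(Curvature class)}
For $\lambda<L$, the class $\cF(\lambda,L)$ consists of all $f\in\mathcal C^2(\R^n,\R)$, for all $n$, with $\lambda\bI\leq\nabla^2f\leq L\bI$. We set $\ell=L-\lambda$. Outside Sec.~\ref{sec:sync}, we assume $\lambda>0$.
\end{definition}
If $\be=\bx-\by$ and $\bu=\nabla f(\bx)-\nabla f(\by)$, then $\bu=\mathbf H\be$ for an averaged Hessian $\mathbf H$ with spectrum in $[\lambda,L]$. For either sign of $\lambda$, this gives the \emph{sector inequality}
\begin{equation}
\ip{\bu-\lambda\be}{L\be-\bu}\geq0 .
\label{eqn:sector}
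\end{equation}
Our extremal objectives come from projections onto convex sets.

\begin{lem}
\label{lem:proj}
Let $K\subset\R^n$ be closed and convex with $0\in K$. Let $\Pi_K$ be the projection onto $K$, and put $\bG_K(\bx)=\lambda\bx+\ell(\bx-\Pi_K\bx)$.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ there is a smooth $f\in\cF(\lambda,L)$ with $\sup\nm{\nabla f-\bG_K}\leq\varepsilon$ and $\nm{\bx^*}\leq\varepsilon/\lambda$.
\item[(ii)] If $\bpsi\in K$ and $\bphi\in\R^n$, then $\nm{\Pi_K(\bphi+\bpsi)-\bpsi}^2\leq\sup_{\bpsi'\in K}\ip{\bphi}{\bpsi'-\bpsi}$.
\end{enumerate}
\end{lem}
\begin{proof}
The function $\frac12\mathrm{dist}(\bx,K)^2$ is convex, with $1$-Lipschitz gradient $\bx-\Pi_K\bx$. Take $f$ to be a mollification of $\frac\lambda2\nm\bx^2+\frac\ell2\mathrm{dist}(\bx,K)^2$. The bound on $\bx^*$ follows from $\bG_K(0)=0$. For (ii), the point $\bpsi'=\Pi_K(\bphi+\bpsi)$ satisfies $\ip{\bphi+\bpsi-\bpsi'}{\bpsi-\bpsi'}\leq0$, which rearranges to the claim.
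\end{proof}

\subsection{QSGD in continuous time}
With independent standard Wiener processes $\bW^i$ and deterministic initial conditions, QSGD is the system
\begin{equation}
d\bx^i=\left(-\nabla f(\bx^i)+k(\com-\bx^i)\right)dt+\bB^i\,d\bW^i,\qquad i=1,\dots,p.
\label{eqn:qsgd}
\end{equation}
EASGD replaces $\com$ in (\ref{eqn:qsgd}) by a quorum variable $\tilde\bx$ with $d\tilde\bx=kp(\com-\tilde\bx)dt$.

\begin{assumption}
The matrices $\bB^i(t)$ are progressively measurable and $\nm{\bB^i}_F\leq\sigma$, where $\sigma>0$.
\end{assumption}
We call such noise \emph{adapted}. It is \emph{state-dependent} if $\bB^i=\bB(\bx^i)$ for a single Lipschitz function $\bB$, and \emph{isotropic} if $\bB^i=\sigma n^{-1/2}\bI$. The model of \cite{bs} is the state-dependent one, with $\sigma^2=\eta C/b$ for learning rate $\eta$, batch size $b$, and covariance trace bound $C$.

In every result below, $\nabla^2f$ is bounded from below and $\nabla f$ grows at most polynomially. Solutions are then global with finite moments, and the stochastic integrals in our uses of It\^o's formula have mean zero. Differential inequalities hold for almost every $t$.

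\subsection{Robustness of contracting systems}
We will compare QSGD with linear systems through a standard contraction estimate.
\begin{lem}
\label{lem:rob}
Let $f$ be $\lambda$-strongly convex and let $\bx^i$ solve (\ref{eqn:qsgd}). Let $\by^i$ and $\bv^i$ be adapted processes with bounded moments such that $d\by^i=(-\bv^i+k(\by^\bullet-\by^i))dt+\tilde\bB^id\bW^i$, with $\tilde\bB^i$ bounded. Then
\[
\limsup_{t\to\infty}\frac1p\sum_i\E\nm{\bx^i-\by^i}^2\leq\limsup_{t\to\infty}\frac1p\sum_i\E\left[\frac{\nm{\nabla f(\by^i)-\bv^i}^2}{\lambda^2}+\frac{\nm{\bB^i-\tilde\bB^i}_F^2}{\lambda}\right].
\]
\end{lem}
\begin{proof}
Call the two averages $A(t)$ and $A_0(t)$. In It\^o's formula for $A$, the coupling contributes a nonpositive term and $\nabla f(\bx^i)-\nabla f(\by^i)$ contributes at most $-2\lambda A$. By Young's inequality the remaining terms are at most $\lambda A+\lambda A_0$. Hence $\dot A\leq-\lambda A+\lambda A_0$.
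\end{proof}

\section{Synchronization and noise}
\label{sec:sync}
In this section $\lambda$ may have either sign, provided $\lambda+k>0$.

\subsection{Two measures of synchronization}
Let $\xnf$ solve $\dot\bx_{\mathrm{nf}}=-\nabla f(\xnf)$. We separate the mean from the deviations by setting
\begin{align*}
\be&=\com-\xnf, & \bu&=\frac1p\sum_j\nabla f(\bx^j)-\nabla f(\xnf),\\
\bd^i&=\bx^i-\com, & \bw^i&=\nabla f(\bx^i)-\frac1p\sum_j\nabla f(\bx^j)+k\bd^i .
\end{align*}
The drifts of $\be$ and $\bd^i$ are $-\bu$ and $-\bw^i$. Besides the usual spread $V$ of the agents, we use the rate $D$ at which it is dissipated:
\[
V=\frac1p\sum_i\nm{\bd^i}^2,\qquad D=\frac1p\sum_i\ip{\bw^i}{\bd^i}.
\]
Since the $\bW^i$ are independent, It\^o's formula gives
\begin{equation}
\frac{d}{dt}\E\nm\be^2\leq-2\E\ip\bu\be+\frac{\sigma^2}{p},\qquad
\frac{d}{dt}\E V\leq-2\E D+\frac{(p-1)\sigma^2}{p}.
\label{eqn:bal}
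\end{equation}
If $\nabla^2f\geq\lambda\bI$, then $D=kV+\frac1p\sum_i\ip{\nabla f(\bx^i)-\nabla f(\com)}{\bd^i}\geq(\lambda+k)V$. This recovers the synchronization bound of \cite{pg,bs},
\begin{equation}
\E V(t)\leq V(0)e^{-2(\lambda+k)t}+\bar V,\qquad\bar V=\frac{(p-1)\sigma^2}{2p(\lambda+k)}.
\label{eqn:V}
\end{equation}
Using (\ref{eqn:V}) alone is wasteful, because an objective that distorts the mean must also help to synchronize the agents. The next lemma accounts for this through $D$. Let $r=\sqrt{(\lambda+k)(L+k)}$, so that $\Delta=\lambda+L+2k-2r$.

\begin{lem}
\label{lem:key}
For $f\in\cF(\lambda,L)$, put $S=\frac1p\sum_i\ip{\bw^i-(\lambda+k)\bd^i}{(L+k)\bd^i-\bw^i}$. Then
\begin{equation}
\lambda L\nm\be^2+\nm\bu^2-(\lambda+L)\ip\bu\be\;\leq\;S\;\leq\;\min\left\{\Delta D,\ \ell^2V/4\right\}.
\label{eqn:key}
\end{equation}
\end{lem}
\begin{proof}
Apply (\ref{eqn:sector}) to $\bx^i$ and $\xnf$, and average over $i$. The $\bd^i$ and the $\bw^i$ sum to zero, so the result is $\ip{\bu-\lambda\be}{L\be-\bu}+S\geq0$. This is the first inequality. The $i$th term of $S$ equals $\Delta\ip{\bw^i}{\bd^i}-\nm{\bw^i-r\bd^i}^2$, so $S\leq\Delta D$. It is also the inner product of two vectors with sum $\ell\bd^i$, so it is at most $\ell^2\nm{\bd^i}^2/4$.
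\end{proof}

\subsection{Reduction of noise along a trajectory}
The cruder bound in (\ref{eqn:key}) already gives a mean-square version of Thm.~3.2 of \cite{bs} with an explicit rate.
\begin{thm}
\label{thm:track}
Let $f\in\cF(\lambda,L)$, not necessarily convex, and let $\xnf(0)=\com(0)$. For any adapted noise and all $t\geq0$,
\[
\E\nm{\com(t)-\xnf(t)}^2\leq\frac{\sigma^2}{p}\left(1+\frac{(p-1)\ell}{4(\lambda+k)}\right)\int_0^te^{-2\lambda s}ds+\frac{\ell V(0)}{4k}e^{-2\lambda t}.
\]
\end{thm}
\begin{proof}
The left side of (\ref{eqn:key}) equals $\nm{\bu-\lambda\be}^2-\ell\ip{\bu-\lambda\be}{\be}$. Hence $\ip\bu\be\geq\lambda\nm\be^2-\ell V/4$. Insert this and (\ref{eqn:V}) into the first inequality of (\ref{eqn:bal}), and integrate.
\end{proof}
This is a modest refinement of (\ref{eqn:pg}). It needs neither third derivatives nor the robustness hypothesis (Assumption~2.2) of \cite{bs}.

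\section{Objectives that resist noise reduction}
\label{sec:hard}
Each construction in this section starts from a linear system with a large error. We look for an objective whose gradient agrees with the drift of that system on the region where its trajectories concentrate. Lemma~\ref{lem:rob} then forces QSGD to follow it.

\subsection{Isotropic noise}
For $\mu\geq\lambda$, define $\varrho_\mu>0$ by $\varrho_\mu^2=\frac{\sigma^2}{2p}\left(\frac1\mu+\frac{p-1}{\mu+k}\right)$. We write points of $\R^n$ as pairs in $\R\times\R^{n-1}$.

\begin{lem}
\label{lem:sphere}
Fix $\mu\geq\lambda$ and $m,c\in\R$. Let $f_n$ be $\lambda$-strongly convex on $\R^n$, with gradients Lipschitz uniformly in $n$ and minimizers $\bx_n^*$. Suppose that, as $n\to\infty$,
\[
\nm{\bx^*_n-(c,0)}\to0,\qquad\sup_{\nm\by=\varrho_\mu}\nm{\nabla f_n(m,\by)-(0,\mu\by)}\to0 .
\]
Then QSGD on $f_n$ with isotropic noise satisfies
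\[
\liminf_{n\to\infty}\liminf_{t\to\infty}\E\nm{\com-\bx_n^*}\geq\sqrt{(m-c)^2+\sigma^2/(2p\mu)} .
\]
\end{lem}
\begin{proof}
In Lemma~\ref{lem:rob}, take $\bv^i=\mu(\by^i-(m,0))$, the same noise, and the stationary solution. Then $\by^i-(m,0)$ and $\by^\bullet-(m,0)$ are centered isotropic Gaussian vectors, with total variances $\varrho_\mu^2$ and $\sigma^2/(2p\mu)$. The mean-square distance from $\by^i$ to the sphere $\{m\}\times\{\nm\by=\varrho_\mu\}$ is thus $O(1/n)$. By the uniform Lipschitz bound, $\E\nm{\nabla f_n(\by^i)-\bv^i}^2\to0$, and so $\limsup_t\E\nm{\com-\by^\bullet}^2\to0$. Finally, $\nm{\by^\bullet-(c,0)}^2$ converges in probability to $(m-c)^2+\sigma^2/(2p\mu)$.
\end{proof}

\subsection{State-dependent noise}
\label{ssec:tree}
To attain (\ref{eqn:exact}), the deviations must relax at rate $r$ and the mean at the rate $a$ of (\ref{eqn:a}). The latter is slower than the smallest curvature of the objective. We arrange this by sending the noise into a fresh orthogonal direction at each short time step, with the direction depending on the earlier noise of all agents. Two sample paths then overlap only through an initial stretch of shared history, and this overlap has a favorable sign.

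In this subsection $\sigma=1$. Let $W_1^i,W_2^i,W_3^i$ be independent scalar Wiener processes indexed by $t\in\R$. Let $\bz^i=(z_1^i,z_2^i)$ be the stationary solution of
\begin{equation}
d\bz^i=\left(-\lambda\bz^i+k(\bz^\bullet-\bz^i)\right)dt+d(W_1^i,W_2^i).
\label{eqn:z}
\end{equation}
\begin{definition}{(Symmetric rule)}
Processes $\bb^1,\dots,\bb^p$ in the unit ball of $\R^n$ form a symmetric rule if $\bb^i(t)$ is a Borel function of the past $(\bz^i(t-\tau))_{\tau\geq0}$ of agent $i$ and the pasts of the other agents. The function must be the same for all $i$ and $t$, and invariant under permutations of the other agents.
\end{definition}

\begin{lem}
\label{lem:tree}
For every $\varepsilon>0$ there are a dimension $n$, a compact convex set $K\subset\R^n$ containing $0$, and a symmetric rule such that the stationary solution of
\begin{equation}
d\by^i=\left(-\bv^i+k(\by^\bullet-\by^i)\right)dt+\bb^i\,dW_1^i,\qquad\bv^i=a\by^\bullet+(r-k)(\by^i-\by^\bullet),
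\label{eqn:target}
\end{equation}
satisfies $\E\nm{\bG_K(\by^i)-\bv^i}^2\leq\varepsilon$ and $\E\nm{\by^\bullet}\geq(2pa)^{-1/2}-\varepsilon$.
\end{lem}
\begin{proof}
Constants in $O(\cdot)$ depend only on $\lambda,L,k,p$.

\emph{Step 1: a sign property.} Put $\bphi^i=(\bv^i-\lambda\by^i)/\ell$ and $\bpsi^i=(L\by^i-\bv^i)/\ell$. For any $K$,
\begin{equation}
\by^i=\bphi^i+\bpsi^i,\qquad\bG_K(\by^i)-\bv^i=\ell\,(\bpsi^i-\Pi_K\by^i).
\label{eqn:defect}
\end{equation}
Each of $\by^i,\bphi^i,\bpsi^i$ has the form
\begin{equation}
\sum_j\int_{-\infty}^tX_{ij}(t-s)\,\bb^j(s)\,dW_1^j(s),
\label{eqn:conv}
\end{equation}
where the symmetric matrix kernel $X$ is, respectively,
\begin{align*}
Y(\tau)&=e^{-a\tau}\bJ+e^{-r\tau}(\bI-\bJ),\\
\Phi(\tau)&=\ell^{-1}\left[(a-\lambda)e^{-a\tau}\bJ+(r-k-\lambda)e^{-r\tau}(\bI-\bJ)\right],\\
\Psi(\tau)&=\ell^{-1}\left[(L-a)e^{-a\tau}\bJ+(L+k-r)e^{-r\tau}(\bI-\bJ)\right].
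\end{align*}
By (\ref{eqn:a}) and the identity $(r-k-\lambda)(L+k-r)=r\Delta$, for $s,s'\geq0$ we have
\[
\Gamma(s,s'):=\int_0^\infty\Phi(s+\tau)\Psi(s'+\tau)\,d\tau=\frac{\Delta}{2\ell^2}\left[e^{-r(s+s')}(\bI-\bJ)-(p-1)e^{-a(s+s')}\bJ\right].
\]
Since $a<r$, it follows that for all $i$ and $j$,
\begin{equation}
\Gamma_{ij}(s,s')\leq0,\qquad\Gamma_{ii}(0,0)=0,\qquad\Gamma_{ij}(s,s')=O(e^{-as}).
\label{eqn:sign}
\end{equation}

\emph{Step 2: the convex set.} Fix $T\geq1$, $\kappa\in(0,1)$, and an integer $N$ with $h=T/N\leq\kappa$. Choose a Borel map $q$ from $\R$ to a finite set $\mathcal A\subset\R$ with $\E|\xi-q(\xi)|^4\leq h^4$ for a standard normal $\xi$. A \emph{word} is a sequence $\zeta=(\zeta_1,\dots,\zeta_m)$ with $0\leq m<N$ and letters $\zeta_l=(\zeta_l^1,\dots,\zeta_l^p)\in\mathcal A^p$. Its prefix of length $l-1$ is denoted $\zeta_{<l}$. Let $\R^n$ have an orthonormal basis $\bn(j,\zeta)$, indexed by $j\leq p$ and by all words. The discrete analogue of (\ref{eqn:conv}) is
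\[
X^i[\zeta]=\sqrt h\sum_{l=1}^m\sum_jX_{ij}((m-l)h)\,\zeta_l^j\,\bn(j,\zeta_{<l}).
\]
Call $\zeta$ \emph{typical} if $|h\sum_{l\leq m_1}((\zeta_l^j)^2-1)|\leq\kappa$ for all $m_1\leq m$ and all $j$. This implies $h(\zeta_l^j)^2\leq3\kappa$. Let $K$ be the convex hull of $0$ and all $\Psi^i[\zeta]$ with $i\leq p$ and $\zeta$ typical.

Take typical words $\zeta,\zeta'$ of lengths $m,m'$, and let $m_0$ be the length of their longest common prefix. Only indices $l\leq m_0+1$ contribute to $\ip{\Phi^i[\zeta]}{\Psi^{i'}[\zeta']}$, because all later basis vectors differ. The index $m_0+1$, if present, contributes $O(\kappa)$. The others contribute
\[
h\sum_{l\leq m_0}\sum_j\Phi_{ij}((m-l)h)\,\Psi_{i'j}((m'-l)h)\,(\zeta_l^j)^2 .
\]
The functions $\tau\mapsto\Phi_{ij}(s+\tau)\Psi_{i'j}(s'+\tau)$ on $[0,\infty)$ have supremum and total variation $O(1)$, uniformly in $s,s'\geq0$. Summation by parts therefore replaces $(\zeta_l^j)^2$ by $1$ with error $O(\kappa)$, and the resulting Riemann sum is within $O(h)$ of its integral. Thus
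\[
\ip{\Phi^i[\zeta]}{\Psi^{i'}[\zeta']}=\Gamma_{ii'}\big((m-m_0)h,(m'-m_0)h\big)-\Gamma_{ii'}(mh,m'h)+O(\kappa).
\]
By (\ref{eqn:sign}), this is at most $O(e^{-amh}+\kappa)$ for every $(i',\zeta')$, and at least $-O(\kappa)$ when $(i',\zeta')=(i,\zeta)$. A linear function attains its maximum over $K$ at one of the generating points. Lemma~\ref{lem:proj}(ii) now gives the first of the estimates
\begin{equation}
\nm{\Pi_KY^i[\zeta]-\Psi^i[\zeta]}^2=O(e^{-amh}+\kappa),\qquad\nm{Y^\bullet[\zeta]}^2=\frac1{2pa}+O(e^{-amh}+\kappa)
\label{eqn:typical}
\end{equation}
for typical $\zeta$. The second follows by the same summation by parts from $\nm{Y^\bullet[\zeta]}^2=hp^{-2}\sum_{l,j}e^{-2a(m-l)h}(\zeta_l^j)^2$.

\emph{Step 3: the rule.} The second coordinate of $\bz$ supplies a clock and labels for the agents. Fix a level $A$, and let $t_0(t)$ be the last time $s\leq t$ with $z_2^\bullet(s)\geq A$. Rank the agents by $z_2^j(t_0(t))$. For each $t$, almost surely $t_0(t)$ is finite. There are almost surely no ties, since the deviations $z_2^j-z_2^\bullet$ are independent of $z_2^\bullet$. On the exceptional event set $\bb^i(t)=0$.

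Divide the time after $t_0(t)$ into rounds of length $T$, and each round into $N$ steps of length $h$. At time $t$ the current round has age $\theta(t)=(t-t_0(t))\bmod T$, and $m=\lfloor\theta(t)/h\rfloor$ of its steps are complete. Let $\sqrt h\,\xi_l^j$ be the increment of $W_1$ over step $l$ for the agent of rank $j$. Let $\zeta(t)$ be the word of length $m$ with $\zeta_l^j=q(\xi_l^j)$, and set
\[
\bb^i(t)=\bn\big(\text{rank of }i,\ \zeta(t)\big).
\]
The increments of $W_1^j$ can be read from the path of $\bz$ through (\ref{eqn:z}), so this is a symmetric rule.

\emph{Step 4: the error.} By stationarity we work at $t=0$. Condition on all the paths $W_2^j$. This fixes $\theta=\theta(0)$ and the ranks, which are constant during the current round. The $W_1^j$ remain independent Wiener processes. The kernels are invariant under permutations, so we may label the agents by rank.

We compare (\ref{eqn:conv}) with $X^i[\zeta(0)]$ in conditional mean square. By It\^o's isometry, the times before the current round contribute $O(e^{-2a\theta})$, the unfinished step contributes $O(h)$, and replacing the kernel on step $l$ by $X((m-l)h)$ costs $O(h^2)$. Replacing $\xi_l^j$ by $q(\xi_l^j)$ costs $O(h^2)$, because the basis vectors that occur are distinct. The total is $O(e^{-a\theta}+\kappa)$.

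We have $\E q(\xi)^2=1+O(h)$ and $\E q(\xi)^4=O(1)$. By Kolmogorov's maximal inequality, the conditional probability that $\zeta(0)$ is not typical is therefore bounded by a number $\pi_N$ that tends to $0$ as $N\to\infty$ with $T$ and $\kappa$ fixed. On that event we use $\nm{\Pi_K\by^i}\leq\nm{\by^i}$ and the Cauchy--Schwarz inequality. The fourth moments of (\ref{eqn:conv}) are $O(1)$ in any dimension, by the Burkholder--Davis--Gundy inequality. On the complementary event we use (\ref{eqn:typical}) and the fact that $\Pi_K$ is $1$-Lipschitz. Together,
\begin{equation}
\sum_i\E\nm{\bpsi^i-\Pi_K\by^i}^2+\E\left(\nm{\by^\bullet}-(2pa)^{-1/2}\right)^2=O\left(\E e^{-a\theta}+\kappa+\sqrt{\pi_N}\right).
\label{eqn:final}
\end{equation}
If $z_2^\bullet<A$ on $[0,T]$, then $\theta(t)=(\theta(0)+t)\bmod T$ on that interval. By stationarity,
\[
\E e^{-a\theta}=\E\,\frac1T\int_0^Te^{-a\theta(t)}dt\leq\frac1{aT}+\mathbb P\Big(\max_{[0,T]}z_2^\bullet\geq A\Big).
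\]
Choose $T$ large and $\kappa$ small, and then $A$ and $N$ large. The right side of (\ref{eqn:final}) becomes arbitrarily small, and (\ref{eqn:defect}) finishes the proof.
\end{proof}

The noise in Lemma~\ref{lem:tree} depends on the history of all agents, whereas the model of \cite{bs} lets it depend only on an agent's own current state. The coupling closes this gap, because it can write the joint history into extra coordinates of each agent.

\begin{lem}
\label{lem:memory}
Let $\bb^i$ be a symmetric rule and let $\varepsilon>0$. There are $d\in\mathbb N$, rates $c_1,\dots,c_d\in[\lambda,L]$, functions $g_1,\dots,g_d\in\mathcal C_c^\infty(\R^2)$, and $\bF\in\mathcal C_c^\infty(\R^d,\R^n)$ with $\nm\bF\leq1$, such that the stationary solution $\bs^i=(s^i_1,\dots,s^i_d)$ of
\begin{equation}
ds_l^i=\left(-c_ls_l^i+k(s_l^\bullet-s_l^i)\right)dt+g_l(\bz^i)\,dW_3^i
\label{eqn:s}
\end{equation}
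satisfies $\E\nm{\bF(\bs^i(t))-\bb^i(t)}^2\leq\varepsilon$ for all $i$ and $t$.
\end{lem}
The proof is in App.~\ref{app:memory}.

\section{Convergence analysis}
\label{sec:conv}
From now on we take $\xnf=\bx^*$, so that $\be=\com-\bx^*$. For a function $g$ of time, we write $\operatorname{Av}g=\limsup_{t\to\infty}\frac1t\int_0^tg(s)ds$.

\subsection{QSGD convergence analysis}
\begin{thm}{(Exact worst-case error of QSGD)}
\label{thm:main}
Let $0<\lambda<L$, $k>0$, and $p\geq2$, and define $a$ by (\ref{eqn:a}).
\begin{enumerate}
\item[(i)] For every $f\in\cF(\lambda,L)$, every adapted noise, and every initial condition,
\[
\operatorname{Av}\E\nm{\com-\bx^*}^2\leq\frac{\sigma^2}{2pa},\qquad\limsup_{t\to\infty}\E\nm{\com-\bx^*}^2\leq\frac{L+k}{\lambda+k}\cdot\frac{\sigma^2}{2pa}.
\]
\item[(ii)] For every $\varepsilon>0$ there are a smooth $f\in\cF(\lambda,L)$ and a smooth state-dependent noise such that, from every initial condition,
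\[
\liminf_{t\to\infty}\E\nm{\com-\bx^*}\geq\frac{\sigma}{\sqrt{2pa}}-\varepsilon .
\]
\end{enumerate}
Hence, over $\cF(\lambda,L)$ and either state-dependent or adapted noise, the supremum of $\operatorname{Av}\E\nm{\com-\bx^*}^2$ is $\sigma^2/(2pa)$, and the supremum of $\operatorname{Av}\E\nm{\com-\bx^*}$ is its square root.
\end{thm}
\begin{proof}
(i) Inserting $\nm\bu^2\geq2a\ip\bu\be-a^2\nm\be^2$ into (\ref{eqn:key}) gives
\begin{equation}
(\lambda L-a^2)\nm\be^2\leq(\lambda+L-2a)\ip\bu\be+S,
\label{eqn:cert}
\end{equation}
where both coefficients are positive. Integrating (\ref{eqn:bal}) shows that
\begin{equation}
\operatorname{Av}\E\ip\bu\be\leq\frac{\sigma^2}{2p},\qquad\operatorname{Av}\E D\leq\frac{(p-1)\sigma^2}{2p}.
\label{eqn:avg}
\end{equation}
The first bound follows from $S\leq\Delta D$ and the identity $\lambda+L-2a+(p-1)\Delta=(\lambda L-a^2)/a$, which is a rearrangement of (\ref{eqn:a}).

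For the second bound, use $S\leq\ell^2V/4$ in (\ref{eqn:cert}) and substitute into (\ref{eqn:bal}):
\[
\frac d{dt}\E\nm\be^2\leq-2\,\frac{(\lambda L-a^2)\E\nm\be^2-\ell^2\E V/4}{\lambda+L-2a}+\frac{\sigma^2}p .
\]
By (\ref{eqn:V}),
\[
(\lambda L-a^2)\limsup_{t\to\infty}\E\nm\be^2\leq\frac{\sigma^2}{2p}\left(\lambda+L-2a+\frac{(p-1)\ell^2}{4(\lambda+k)}\right).
\]
It remains to note that $\ell^2=\Delta(\sqrt{L+k}+\sqrt{\lambda+k})^2\leq4\Delta(L+k)$.

(ii) The rescaling $f\mapsto\sigma^2f(\cdot/\sigma)$ preserves $\cF(\lambda,L)$, so we may assume $\sigma=1$. Let $\varepsilon\in(0,1)$. Take $K$, $\bb^i$, $\by^i$ from Lemma~\ref{lem:tree}, a function $f_0$ for this $K$ from Lemma~\ref{lem:proj}(i), and $c_l$, $g_l$, $\bF$ from Lemma~\ref{lem:memory}. On states $(\bx,\hat\bz,\hat\bs)\in\R^n\times\R^2\times\R^d$ define
\[
f(\bx,\hat\bz,\hat\bs)=f_0(\bx)+\frac\lambda2\nm{\hat\bz}^2+\frac12\sum_lc_l\hat s_l^2,
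\]
which lies in $\cF(\lambda,L)$. For a constant $\alpha>0$, let the noise of agent $i$ in the three blocks be
\[
(1-\varepsilon)\bF(\hat\bs^i/\alpha)\,dW_1^i,\qquad\alpha\,d(W_1^i,W_2^i),\qquad\big(\alpha\,g_l(\hat\bz^i/\alpha)\big)_{l\leq d}\,dW_3^i .
\]
The coefficient is a smooth Lipschitz function of the agent's own state. Its squared Frobenius norm is at most $(1-\varepsilon)^2+\alpha^2(2+\sum_l\sup g_l^2)$, and we fix $\alpha$ so that this is at most $1$.

The objective is a sum over blocks, so Lemma~\ref{lem:rob} applies to each block in turn. First, $\hat\bz^i/\alpha-\bz^i\to0$ in mean square. Since the $g_l$ are Lipschitz, $\hat\bs^i/\alpha-\bs^i\to0$ in mean square. Since $\bF$ is Lipschitz, comparison with (\ref{eqn:target}) then gives $\limsup_t\frac1p\sum_i\E\nm{\bx^i-\by^i}^2=O(\varepsilon)$, with a constant depending only on $\lambda$. The minimizer of $f_0$ has norm at most $\varepsilon/\lambda$. The expected error in the first block alone therefore has lower limit at least $(2pa)^{-1/2}-O(\sqrt\varepsilon)$. As $\varepsilon$ was arbitrary, (ii) follows.

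The last statement follows from (i), (ii), and Jensen's inequality.
\end{proof}

The ratio of the worst case to its fully synchronized value $\sigma^2/(2p\lambda)$ is
\[
\frac\lambda a=1+\frac{(p-1)\Delta}{L-a}\in(1,p).
\]
As $k\to\infty$, the excess over $1$ is asymptotic to $(p-1)\ell/(4k)$, so the constant $4$ in Thm.~\ref{thm:track} cannot be increased. As $p\to\infty$, the worst case tends to $\sigma^2\Delta/(2\lambda L)$, an error floor that additional agents do not remove. As $L\to\infty$, the ratio tends to $p$. Strong convexity alone therefore guarantees no improvement over a single agent at any finite gain.

\subsection{Specialization to isotropic noise}
\begin{thm}
\label{thm:iso}
For isotropic noise and $f\in\cF(\lambda,L)$, the limit of $\E\nm{\com-\bx^*}^2$ as $t\to\infty$ exists. Its supremum over $\cF(\lambda,L)$ is (\ref{eqn:iso}). In particular, the supremum equals $\sigma^2/(2p\lambda)$ if and only if $k\geq(p-1)L-p\lambda$.
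\end{thm}
\begin{proof}
The stacked state $\mathbf X=(\bx^1,\dots,\bx^p)$ is a Langevin diffusion for the strongly convex potential $U=\sum_if(\bx^i)+\frac k2\sum_i\nm{\bd^i}^2$, with $\nabla_iU=\bu+\bw^i$. Its law converges, together with second moments, to the Gibbs law proportional to $e^{-2nU/\sigma^2}$. Write $\mathbf X^*=(\bx^*,\dots,\bx^*)$. Under the Gibbs law, integration by parts gives
\[
\E\left[\nabla U(\mathbf X-\mathbf X^*)^T\right]=\frac{\sigma^2}{2n}\bI,\qquad\E\left[\nabla U\,\nabla U^T\right]=\frac{\sigma^2}{2n}\E\nabla^2U,
\]
where $\nabla U$ and $\nabla^2U$ are evaluated at $\mathbf X$. Let $\mu=\frac1{np}\sum_i\E\operatorname{Tr}\nabla^2f(\bx^i)\in[\lambda,L]$ and $\nu=\sigma^2/(2p)$. Taking traces against $\bJ\otimes\bI$ and $(\bI-\bJ)\otimes\bI$ yields
\[
\E\ip\bu\be=\nu,\qquad\E\nm\bu^2=\mu\nu,\qquad\E D=(p-1)\nu,\qquad\frac1p\sum_i\E\nm{\bw^i}^2=(p-1)(\mu+k)\nu .
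\]
By the Cauchy--Schwarz inequality, the last two identities imply $\E V\geq(p-1)\nu/(\mu+k)$. Now $S=(\lambda+L+2k)D-\frac1p\sum_i\nm{\bw^i}^2-r^2V$, so the first inequality of (\ref{eqn:key}) gives
\[
\E\nm\be^2\leq\frac{\nu\,\chi(\mu)}{\lambda L},\qquad\chi(\mu)=\lambda+L-\mu+(p-1)\frac{(\mu-\lambda)(L-\mu)}{\mu+k}.
\]
In terms of $s=\mu+k$,
\[
\chi=L+p(\lambda+k)+(p-1)(L+k)-ps-(p-1)r^2/s .
\]
This is concave for $s>0$, with its maximum at $s=r\sqrt{1-1/p}<L+k$. That point is at least $\lambda+k$ exactly when $(p-1)(L+k)\geq p(\lambda+k)$. Otherwise the maximum over $[\lambda,L]$ is $\chi(\lambda)=L$. In both cases $\nu\max_{[\lambda,L]}\chi/(\lambda L)$ equals (\ref{eqn:iso}).

For the lower bound, fix any $\mu\in[\lambda,L]$ and choose $m$ with $\lambda Lm^2=(\mu-\lambda)(L-\mu)\varrho_\mu^2$. For $\by\in\R^{n-1}$ with $\nm\by=\varrho_\mu$, put
\[
\bphi(\by)=\ell^{-1}\big(-\lambda m,(\mu-\lambda)\by\big),\qquad\bpsi(\by)=\ell^{-1}\big(Lm,(L-\mu)\by\big).
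\]
Let $K$ be the convex hull of $0$ and all the $\bpsi(\by)$. We have $\bphi(\by)+\bpsi(\by)=(m,\by)$. Moreover $\ip{\bphi(\by)}{\bpsi(\by')}\leq0$, with equality for $\by'=\by$. Lemma~\ref{lem:proj}(ii) gives $\Pi_K(m,\by)=\bpsi(\by)$, and so $\bG_K(m,\by)=(0,\mu\by)$. Apply Lemma~\ref{lem:proj}(i) with $\varepsilon=1/n$, and then Lemma~\ref{lem:sphere} with $c=0$. The supremum is at least $m^2+\nu/\mu=\nu\chi(\mu)/(\lambda L)$.
\end{proof}

With isotropic noise, the mean and the deviations feel the same average curvature $\mu$. Above the threshold, any curvature added to displace the mean removes at least as much variance as it creates squared bias. State-dependent noise breaks this link, which is why (\ref{eqn:exact}) exceeds the fully synchronized value at every finite $k$.

\subsection{Objectives with a Lipschitz Hessian}
We return to the hypotheses of (\ref{eqn:bs}). Suppose that $\nabla^2f$ is $\rho$-Lipschitz in operator norm, with $\rho>0$. Assumption~2.1 of \cite{bs}, in the two-sided form $-Q\bI\leq\nabla^2(\nabla f)_j\leq Q\bI$ used in their proof, implies this with $\rho=\sqrt nQ$. Define
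\[
R_d=\frac{\rho(p-1)\sigma^2}{4p\lambda(\lambda+k)},\qquad R_p=\frac\sigma{\sqrt{2p\lambda}},\qquad R_1=\frac{\sigma}{\sqrt{2\lambda}},\qquad\gamma=\sqrt{\frac{p+1}{p-1}} .
\]
For $\rho=\sqrt nQ$, the right side of (\ref{eqn:bs}) is $R_d+R_p$.

\begin{thm}
\label{thm:third}
Let $f$ be $\lambda$-strongly convex with $\rho$-Lipschitz Hessian. For any adapted noise,
\[
\limsup_{t\to\infty}\left(\E\nm{\com-\bx^*}^2\right)^{1/2}\leq R:=\min\left\{R_1,\ \frac{\gamma R_d}2+\sqrt{\frac{\gamma^2R_d^2}4+R_p^2}\right\},
\]
and $R<R_d+R_p$ whenever $p\geq3$. Conversely, with isotropic noise, the supremum of $\liminf_t\E\nm{\com-\bx^*}$ over all dimensions and all such $f$ is at least $\frac1{22}\min\{R_1,R_d+R_p\}\geq R/39$.
\end{thm}
\begin{proof}
We have $\ip\bu\be+D=kV+\frac1p\sum_i\ip{\nabla f(\bx^i)}{\bx^i-\bx^*}\geq\lambda(\nm\be^2+V)$. Adding the two inequalities in (\ref{eqn:bal}) therefore gives the bound $R_1$.

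The quadratic variation of $V$ grows at rate at most $4\sigma^2V/p$. Hence
\[
\frac d{dt}\E V^2\leq-4(\lambda+k)\E V^2+\frac{2(p+1)\sigma^2}p\E V,
\]
and $\limsup_t\E V^2\leq\gamma^2\bar V^2$ by (\ref{eqn:V}). Taylor expansion about $\com$, as in \cite{tsp,bs}, gives $\nm{\bu-\nabla f(\com)}\leq\rho V/2$. With $M=\E\nm\be^2$, we obtain $\dot M\leq-2\lambda M+\rho\sqrt{M\,\E V^2}+\sigma^2/p$. Since $\rho\bar V=2\lambda R_d$, the upper limit of $\sqrt M$ is at most the positive root of $P(x)=x^2-\gamma R_dx-R_p^2$. This proves the bound $R$.

Let $p\geq3$. If $R_d+R_p>R_1$, then $R<R_d+R_p$ is immediate. Otherwise $(\gamma-1)(R_d+R_p)\leq\sqrt pR_p/(p-1)<R_p$. Then $P(R_d+R_p)=R_d[R_p-(\gamma-1)(R_d+R_p)]>0$, and again $R<R_d+R_p$.

For the converse, put $c=R_1$, $\theta=\rho c/6$, $\mu=\lambda+\theta$, and $\varrho=\varrho_\mu$. Note that $\lambda c^2/(\mu+k)\leq\varrho^2\leq\lambda c^2/\mu$. By the intermediate value theorem there is $m>c$ such that, with $\bar m=\sqrt{m^2+\varrho^2}$,
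\begin{equation}
\lambda(m-c)=\theta(\bar m-m)=\frac{\theta\varrho^2}{\bar m+m}.
\label{eqn:m}
\end{equation}
The right side is at most $\lambda c/2$, so $m\leq3c/2$ and $\bar m\leq2c$. Let $H(s)=\frac{3c}8+\frac{3s^2}{4c}-\frac{s^4}{8c^3}$ for $0\leq s\leq c$, and $H(s)=s$ for $s\geq c$. The function $H(\nm\bx)$ is convex and $\mathcal C^2$, with Hessian bounded by $3/(2c)$. On either side of the sphere $\nm\bx=c$, its third derivatives in unit directions are bounded by $3/c^2$. Its Hessian is therefore $3/c^2$-Lipschitz. Define
\[
f_n(\bx)=\frac\lambda2\nm\bx^2+\theta\bar m\,H(\nm\bx)-(\lambda c+\theta\bar m)x_1 .
\]
The Hessian of $f_n$ has Lipschitz constant at most $3\theta\bar m/c^2\leq\rho$, and its minimizer is $(c,0)$. By (\ref{eqn:m}), $\nabla f_n(m,\by)=(0,\mu\by)$ when $\nm\by=\varrho$. Lemma~\ref{lem:sphere} shows that the supremum is at least
\[
m-c\geq\frac{2c}7\cdot\frac\theta{\lambda+k+\theta}\geq\frac17\min\left\{c,\frac{c\theta}{\lambda+k}\right\}\geq\frac1{21}\min\{R_1,R_d\}.
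\]
Applied to $\frac\lambda2\nm\bx^2$, the same lemma shows that it is at least $R_p$. Averaging the two bounds with weights $21/22$ and $1/22$ gives $\frac1{22}\min\{R_1,R_d+R_p\}$. Finally, $R\leq\gamma\min\{R_1,R_d+R_p\}$ and $22\gamma\leq22\sqrt3<39$.
\end{proof}

\subsection{EASGD convergence analysis}
The EASGD bound in Thm.~5.2 of \cite{bs} grows with $p$, which was read there as a sign that additional agents do not help. For gradient norms in discrete time, a speedup in $p$ follows from \cite{wj}. We show that in continuous time EASGD meets the optimal QSGD guarantee.

\begin{thm}
For $f\in\cF(\lambda,L)$ and any adapted noise, EASGD satisfies
\[
\operatorname{Av}\E\nm{\tilde\bx-\bx^*}^2\leq\operatorname{Av}\E\nm{\com-\bx^*}^2\leq\frac{\sigma^2}{2pa}.
\]
\end{thm}
\begin{proof}
The drift of $\bd^i$ is still $-\bw^i$, so the second bound in (\ref{eqn:avg}) holds. With $\tilde\be=\tilde\bx-\bx^*$,
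\[
\frac d{dt}\E\left[\nm\be^2+\tfrac1p\nm{\tilde\be}^2\right]\leq-2\E\ip\bu\be-2k\E\nm{\be-\tilde\be}^2+\frac{\sigma^2}p,
\]
so the first holds as well. Inequalities (\ref{eqn:key}) and (\ref{eqn:cert}) do not depend on the dynamics, and the bound for $\com$ follows as before. For $\tilde\bx$, integrate $\frac d{dt}\nm{\tilde\be}^2\leq kp(\nm\be^2-\nm{\tilde\be}^2)$.
\end{proof}

\subsection{Extension to other networks}
Dependence on the full spectrum of the network was established for discrete-time decentralized SGD in \cite{tks}. Our method gives a continuous-time counterpart, whose constant is exact for the complete graph.

\begin{thm}
Replace the coupling in (\ref{eqn:qsgd}) by $-\sum_j\Lambda_{ij}\bx^j$, where $\Lambda$ is symmetric and positive semidefinite with $\Lambda\mathbf 1=0$. Let $k_2,\dots,k_p$ be its eigenvalues on $\mathbf 1^\perp$, and put $\Delta_m=(\sqrt{L+k_m}-\sqrt{\lambda+k_m})^2$. For $f\in\cF(\lambda,L)$ and any adapted noise, $\operatorname{Av}\E\nm{\com-\bx^*}^2\leq\sigma^2/(2pa_\Lambda)$, where $a_\Lambda\in(0,\lambda)$ solves
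\[
(\lambda-a_\Lambda)(L-a_\Lambda)=a_\Lambda\sum_{m=2}^p\Delta_m .
\]
\end{thm}
\begin{proof}
Let $q_m$ be corresponding orthonormal eigenvectors. Put $\bd_m=p^{-1/2}\sum_iq_m(i)\bx^i$ and $\bw_m=p^{-1/2}\sum_iq_m(i)\nabla f(\bx^i)+k_m\bd_m$. The drift of $\bd_m$ is $-\bw_m$, so It\^o's formula gives $\operatorname{Av}\E\ip{\bw_m}{\bd_m}\leq\sigma^2/(2p)$. The first bound in (\ref{eqn:avg}) is unchanged. By Parseval's identity, the proof of Lemma~\ref{lem:key} bounds the left side of (\ref{eqn:key}) by $\sum_m\Delta_m\ip{\bw_m}{\bd_m}$. The proof of Thm.~\ref{thm:main}(i) now applies with $\sum_m\Delta_m$ in place of $(p-1)\Delta$.
\end{proof}

\section{Conclusion}
\label{sec:conc}
We found the exact worst-case long-run error of QSGD on smooth, strongly convex objectives. With state-dependent noise, finite coupling replaces the curvature $\lambda$ in the fully synchronized guarantee by the smaller root of a quadratic equation. With isotropic noise, the cost of finite coupling vanishes beyond an explicit gain.

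Several questions remain open. Our extremal examples are high-dimensional, and the noise in Thm.~\ref{thm:main}(ii) has a large Lipschitz constant, so the worst case may be smaller when either is restricted. For general noise, the exact constant concerns time averages, and hence the limit of the error whenever it exists. The worst upper limit over individual times is determined here only up to the factor $(L+k)/(\lambda+k)$. For objectives with only a Lipschitz Hessian we obtained the order but not the constant. We have not treated momentum methods.

\appendix
\section{Storing the joint history in the state of each agent}
\label{app:memory}
\begin{proof}[Proof of Lemma~\ref{lem:memory}]
Let $\mathcal G\subset\mathcal C_c^\infty(\R^2)$ be countable and uniformly dense in $\mathcal C_0(\R^2)$. The integrals of $g^2$ for $g\in\mathcal G$ determine any finite measure on $\R^2$. Enumerate as $(c_l,g_l)_{l\geq1}$ all pairs with $c_l\in[\lambda,L]$ rational and $g_l\in\mathcal G$, and define $s_l^i$ by (\ref{eqn:s}). Fix $i$. We claim that the sequence $\mathcal S=(s_l^i(0))_{l\geq1}$ determines $\bb^i(0)$.

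Let $P(\tau)=\bJ+e^{-k\tau}(\bI-\bJ)$, and for $g\in\mathcal G$ set
\[
M_g(\tau)=\sum_j\int_{-\tau}^0P_{ij}(-s)\,g(\bz^j(s))\,dW_3^j(s).
\]
The process $\bz$ is independent of the $W_3^j$. Conditionally on $\bz$, the process $M_g$ is therefore a Wiener process run with the deterministic Lipschitz clock
\begin{equation}
\int_0^\tau\sum_jP_{ij}(s)^2g(\bz^j(-s))^2\,ds .
\label{eqn:clock}
\end{equation}
There is an event $\Omega_0$ of probability one on which the following three statements hold.
\begin{enumerate}
\item[(a)] Each $M_g$ is continuous, $M_g(\tau)=o(\tau)$ as $\tau\to\infty$, and $s_l^i(0)=c_l\int_0^\infty e^{-c_l\tau}M_{g_l}(\tau)\,d\tau$ for all $l$. This is integration by parts in $s^i_l(0)=\int_0^\infty e^{-c_l\tau}dM_{g_l}(\tau)$.
\item[(b)] For each $g$ and each rational $\tau>0$, the dyadic quadratic variation of $M_g$ on $[0,\tau]$ equals (\ref{eqn:clock}).
\item[(c)] The paths $\bz^1,\dots,\bz^p$ are continuous and never meet. Indeed, each difference is a planar Ornstein--Uhlenbeck process, hence a rescaled and time-changed planar Wiener process, and so it avoids the origin.
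\end{enumerate}

Consider two outcomes in $\Omega_0$ with the same value of $\mathcal S$. By (a), the Laplace transforms of their paths $M_g$ agree at all rational points of $[\lambda,L]$. These transforms are analytic in the right half-plane and $\lambda<L$, so the paths $M_g$ agree. By (b), so do the continuous integrands in (\ref{eqn:clock}). The two outcomes therefore share the measure
\[
\sum_jP_{ij}(\tau)^2\,\delta_{\bz^j(-\tau)}\qquad\text{for every }\tau>0 .
\]
Because $k>0$, we have $P_{ii}(\tau)>P_{ij}(\tau)>0$ for $j\neq i$. By (c), the measure has exactly $p$ atoms, and the heaviest is $\bz^i(-\tau)$. At each $\tau$ the positions in the two outcomes thus differ by a unique permutation fixing $i$. This permutation is locally constant in $\tau$ by (c), hence constant. Since the rule is symmetric, the two outcomes have the same $\bb^i(0)$.

It follows that two copies of $\bb^i(0)$ drawn conditionally independently given $\mathcal S$ agree almost surely. Hence $\bb^i(0)=\E[\bb^i(0)\mid\mathcal S]$ almost surely, which proves the claim.

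By martingale convergence, $\E[\bb^i(0)\mid s_1^i(0),\dots,s_d^i(0)]$ converges to $\bb^i(0)$ in mean square as $d\to\infty$. This conditional expectation is a Borel function on $\R^d$ with values in the unit ball. Approximate it in mean square by a continuous function of compact support, project onto the unit ball, and mollify to obtain $\bF$. By stationarity and the symmetry between agents, the same $\bF$ works for all $i$ and $t$.
\end{proof}

\end{document}
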